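# Beyond the Hinge Rate: Optimal Classification Exponents in the Sparse Multi-Kernel SVM Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lv, Wang, Liu and Liu (2021) bound the relative classification error of a sparse multi-kernel SVM through its excess hinge risk. We determine how far their bound can be improved under their assumptions, for kernels of common complexity τ and dictionaries small enough that the nonparametric term dominates. For Bernstein parameter κ = 1, their rate is $sn^{-1/(1+\tau)}$. We prove that, over a wide range of sample sizes $n$ and sparsities $s$, the worst-case minimax rate is the **3/2 power** of theirs, up to logarithms. Beyond a constant multiple of an explicit critical sample size, it is exponentially small. We find the optimal exponent for every κ ≥ 1, and the exact logarithmic factor when the dictionary has $O(s)$ kernels. An example shows that the Lasso-type SVM misses this rate for all common tuning parameters with $\lambda\sqrt{1+\gamma}\le1/4$. The lower bounds use designed kernels on finite input spaces, and the minimax bound rests on secret sharing. Our classifier is not claimed to be computationally efficient.

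## 1 Introduction

Classification guarantees for the support vector machine (SVM) are usually obtained in two steps. One first bounds the excess hinge risk, and then applies Zhang's inequality [2]. This paper measures what the second step loses in sparse multiple kernel learning.

Let $K_1,\dots,K_M$ be kernels on $\mathcal X$ with $K_m(x,x)\le1$ and separable reproducing kernel Hilbert spaces $\mathcal H_m$. Put $\mathcal H^M=\sum_m\mathcal H_m$. Let $\mathbb B^M$ consist of the sums $\sum_mf_m$ with all $\|f_m\|_{K_m}\le1$, and let $\mathbb B^M_s$ consist of those with at most $s\le M$ nonzero components. For labels $Y\in\{-1,1\}$, define

$$\mathcal E(f)=\mathbb E(1-Yf(X))_+,\qquad \mathcal R(c)=\mathbb P(c(X)\ne Y).$$

As in [1], we assume that $\mathcal E$ has a minimizer $f^*$ over $\mathcal H^M$ which lies in $\mathbb B_s^M$. Its support is $S$. The Bayes rule is $f_c$, and the approximation error is $\mathcal A=\mathcal E(f^*)-\mathcal E(f_c)$.

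Under four assumptions recalled in Section 3, Theorem 2 of [1] states that a Lasso-type SVM $\hat f$ satisfies

$$\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\le\mathcal A+O_p\Big(sn^{-\frac1{1+\tau}}+\frac{s\log M}n\Big)^{\frac\kappa{2\kappa-1}}.\tag{1}$$

For κ = 1 this has the form of the minimax rate of sparse additive regression [4], so one might expect it to be optimal. It is not. The answer is expressed through

$$r_n=\Big(\frac{s^{1+\tau}}n\Big)^{\frac1{4\kappa-2+2\tau}},\qquad \delta=s^{-\frac{1+\tau}{2(1-\tau)}},\qquad n_*=\delta^{-4\kappa}.$$

Here $r_n=\delta$ at $n=n_*$. Take $s$ large and $M=O(s)$, with the constants in the assumptions chosen as in Section 3.2. We prove that the best possible remainder in (1), in the worst case over dictionaries, is

$$\begin{cases}\Theta\big(r_n^{2\kappa+1}\sqrt{\log(1/r_n)}\big),& s^{1+\tau}(\log s)^{16\kappa}\le n\le n_*,\\[2pt] \exp\big(-\Theta(n\delta^{4\kappa-2})\big),& n\ge Cn_*.\end{cases}$$

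The same holds whenever $\log M\le(s/r_n^2)^\tau$, up to a factor $\sqrt{\log s}$ in the first line. In the first range, the SVM of [1] can have relative classification error of order $r_n^{2\kappa}$ or more, even when $\mathcal A=0$.

For example, let κ = 1 and τ = 1/2. Then (1) gives $sn^{-2/3}$, while the optimal rate is $s^{3/2}/n$, up to logarithms, until $n=s^6$. Multiplying that sample size by a constant reduces the error from about $s^{-9/2}$ to $\exp(-\Theta(s^3))$.

**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_n$ for the population and empirical $L_2$ norms, and $\mathcal E_n$ for the empirical hinge risk. The *label mean* is $\eta(x)=\mathbb E[Y\mid X=x]$. For $g\in\mathcal H_m$, put $[g]_\epsilon=(\|g\|_2^2+\epsilon^2\|g\|_{K_m}^2)^{1/2}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on κ, τ and the constants in the assumptions.

## 2 Preliminaries and Algorithms

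With tuning parameters common to all kernels, the estimator of [1] is

$$\hat f\in\arg\min_{f\in\mathbb B^M}\Big\{\mathcal E_n(f)+\lambda\sum_m\sqrt{\|f_m\|_n^2+\gamma\|f_m\|_{K_m}^2}\Big\}.\tag{2}$$

Our classifier starts from the following observation. An estimator within $L_2$ distance $r$ of $f^*$ differs from it by a constant only on a set of mass $O(r^2)$. A second stage that makes only large corrections therefore faces variance $O(r^2)$. It also needs to resolve the corrections only to constant accuracy.

We use half of the sample in each stage. This affects only constants, so here and in the proof of the upper bound, $n$ denotes the size of each half. Fix $r\ge r_n$, and put

$$\rho=r/\sqrt s,\qquad B=s\rho^{1-\tau}=(r/\delta)^{1-\tau}.$$

**Stage 1.** On the first half, let $\tilde f$ minimize

$$\mathcal E_n(f)+\frac{10C_1r^{2\kappa}}{s\rho}\sum_m\|f_m\|_n$$

over $\mathbb B^M_s$, to within $C_1r^{2\kappa}$. The constant $C_1$ is fixed in Appendix B.

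**Stage 2.** Let $\mathcal M$ consist of $1,\dots,s$ and all $m$ with $\sup_xK_m(x,x)^{1/2}>1/(32s)$. For integers $j\ge0$, put $\rho_j=2^j\rho$. Using the first half, define Hilbert norms on $\mathcal H_m$ by

$$\|g\|_{m,j}^2=\rho_j^{-2\tau}\big(\|g\|_n^2+\rho_j^2\|g\|_{K_m}^2\big).$$

To draw an *atom*, choose $m\in\mathcal M$ uniformly and $j$ with probability $2^{-j-1}$. Then form a series with independent standard Gaussian coefficients in an orthonormal basis for $\|\cdot\|_{m,j}$. This series converges almost surely at each $x$. Let Π be the law of the indices and coefficients of $k$ independent atoms, and let $G$ be $B/k$ times the sum of these atoms.

Draw $T$ uniformly from $[-1/2,1/2]$, and define

$$c_G=\operatorname{sgn}\big(\tilde f+G\,1\{|G|>1/4\}-T\big),\qquad \psi_G(x,y)=1\{c_G(x)\ne y\}-1\{\operatorname{sgn}(\tilde f(x)-T)\ne y\}.$$

Using the second half, output $c_G$ with $G$ drawn from

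$$\hat Q\ \propto\ \Pi\cdot\prod_{i=1}^n\big(1-\beta\psi_G(X_i,Y_i)\big).\tag{3}$$

The proof specifies $r$, $k$ and β. It also identifies two cases in which the correction $G$ is not needed.

## 3 Main Results

Fix κ ≥ 1 and 0 < τ < 1. We use the assumptions of [1] in the homogeneous case.

**Assumption A** (Bernstein condition). $\mathcal E(f)-\mathcal E(f^*)\ge c_0\|f-f^*\|_2^{2\kappa}$ for all $f\in\mathbb B^M$.

**Assumption B** (Spectral condition). The $i$-th eigenvalue of each $K_m$ in $L_2(P_X)$ is at most $c_1i^{-1/\tau}$.

**Assumption C** (Sup-norm condition). $\|g\|_\infty\le c_2\|g\|_2^{1-\tau}\|g\|_{K_m}^\tau$ for all $m$ and $g\in\mathcal H_m$.

**Assumption D** (Correlation condition). For some $0\le\epsilon\le c_4\max\{n^{-1/(2+2\tau)},\sqrt{\log M/n}\}$, every $g=f-f^*$ with $f\in\mathbb B^M$ satisfies

$$\sum_m[g_m]_\epsilon\le3\sum_{m\in S}[g_m]_\epsilon\quad\Longrightarrow\quad c_3\sum_{m\in S}\|g_m\|_2^2\le\|g\|_2^2.$$

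This is the cone of [1] with common weights and a common ε. The choice of cone does not affect our lower bounds, since all our examples satisfy $c_3\sum_m\|g_m\|_2^2\le\|g\|_2^2$ on the whole space.

### 3.1 Oracle Rates

Put $\Lambda=\log(2\min\{s,M/s\})$, and suppose that

$$\log M\le(s/r_n^2)^\tau.\tag{4}$$

For κ = 1, this says exactly that $sn^{-1/(1+\tau)}$ is the larger term in (1).

**Theorem 1.** *Suppose that Assumptions A, C and D and condition (4) hold, and that $n\ge Cs^{1+\tau}$. There is a randomized classifier $\hat c$, given the dictionary, $s$, κ, τ and the constants, such that*

$$\mathbb E\mathcal R(\hat c)-\mathcal R(f_c)\le\mathcal A+Cr_n^{2\kappa+1}\sqrt{\Lambda\log(1/r_n)}.$$

*If $n\ge Cn_*$, the last term can be replaced by $\exp(-cn\delta^{4\kappa-2})$.*

The coefficient of $\mathcal A$ is one, as in (1). The marginal distribution need not be known.

### 3.2 Lower Bounds on the Relative Classification Error

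In this subsection $c_0,c_3$ are sufficiently small, and $c_1,c_2,s$ are sufficiently large, depending only on κ and τ. The polynomial range is

$$s^{1+\tau}(\log s)^{16\kappa}\le n\le n_*.\tag{5}$$

**Theorem 2.** *Let $M\ge s$ and assume (5). There are a dictionary on a finite input space and a family of distributions, with a common marginal, satisfying Assumptions A–D and $\mathcal A=0$, such that every randomized classifier obeys*

$$\max_P\big\{\mathbb E\mathcal R(\hat c)-\mathcal R(f_c)\big\}\ge cr_n^{2\kappa+1}\sqrt{\log(1/r_n)}.$$

*For $n\ge n_*$, the same statement holds with right side $\exp(-Cn\delta^{4\kappa-2})$.*

Define the optimal remainder by

$$\mathfrak R=\sup_{K_1,\dots,K_M}\ \inf_{\hat c}\ \sup_P\big\{\mathbb E\mathcal R(\hat c)-\mathcal R(f_c)-\mathcal A\big\},$$

where $P$ ranges over the distributions that have $f^*\in\mathbb B^M_s$ and satisfy Assumptions A–D.

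**Corollary 1.** *Under (4) and (5),*

$$1\lesssim\frac{\mathfrak R}{r_n^{2\kappa+1}\sqrt{\log(1/r_n)}}\lesssim\sqrt\Lambda.$$

*Under (4) and $n\ge Cn_*$, we have $\log(1/\mathfrak R)\asymp n\delta^{4\kappa-2}$.*

**Remark.** Theorem 2 has to reconcile two demands. Changing the Bayes rule on mass $r^2$ must cost order $r^{2\kappa}$ in hinge risk, by Assumption A. Yet it may cost only about $r^{2\kappa+1}$ in classification error, or the labels there would reveal the change. The remaining hinge risk must come from other points, whose labels must not reveal the change either. We store secret shares of the Bayes rule at those points. The population determines every share, while the sample reveals too few.

The polynomial improvement requires a change of estimator.

**Theorem 3.** *Let $M\ge s$ and assume (5). There are a dictionary and a distribution, satisfying Assumptions A–D and $\mathcal A=0$, with the following property. With probability at least 0.9, simultaneously for all $\lambda,\gamma\ge0$ with $\lambda\sqrt{1+\gamma}\le1/4$, every solution of (2) satisfies*

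$$\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\ge cr_n^{2\kappa}.$$

Thus, for κ = 1 and under (4) and (5), the bound (1) is tight for the estimator (2). Choosing λ and γ from the data within the stated range does not help.

### 3.3 Related Work

**I. Multiple kernel learning.** Double penalization and cone conditions are developed in [3], and minimax regression rates in [4]. Wu, Ying and Zhou [7] obtain the exponent $\kappa/(2\kappa-1+\tau)$ for multi-kernel classifiers, in the parametrization of [1]. General bounds for Lipschitz losses under Bernstein conditions appear in [5, 6]. Our first stage is a routine variant of these methods. The results are compared below through the exponent of $s^{1+\tau}/n$, in the range (5) and omitting logarithms.

| Result | Method | Exponent | At κ = 1 |
|---|---|---|---|
| [1], upper bound | SVM (2) | $\frac{\kappa}{(2\kappa-1)(1+\tau)}$ | $\frac1{1+\tau}$ |
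| Theorem 3, lower bound | SVM (2) | $\frac{\kappa}{2\kappa-1+\tau}$ | $\frac1{1+\tau}$ |
| Corollary 1, both bounds | Best classifier | $\frac{\kappa+1/2}{2\kappa-1+\tau}$ | $\frac3{2(1+\tau)}$ |

**II. Classification and surrogate risk.** Exponential classification rates are known under low-noise conditions [9, 10]. The closest work is by Cabannes and Vigogna [8], who prove such rates for SVMs under noise, minimal-mass and source conditions. Our exponential upper bound uses the same principle, that a sufficiently accurate estimate has the correct sign. To our knowledge, the optimal rate before this happens, and the location of the jump, were not known. Ben-David et al. [11] bound the error of convex surrogates from below when a good linear classifier exists. In Theorem 3 the class even contains a minimizer of the hinge risk over all functions.

**III. Techniques.** Stage 2 combines relative PAC-Bayes bounds [12], sampling from a convex combination [13], Gaussian perturbation [14] and random thresholding [15]. Secret sharing from linear codes is classical [16, 17]. Feldman [18] used codes and piecewise linear losses to prove lower bounds for empirical risk minimization. Here the code yields a lower bound for all learners.

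## 4 Conclusion

In the ranges covered by Corollary 1, the classification bound of [1] can be improved to $r_n^{2\kappa+1}$, up to logarithms, and no further until $n$ reaches $n_*$. Three questions remain: whether $\sqrt\Lambda$ is necessary when $M\gg s$, whether the rate is attainable in polynomial time, and whether specific dictionaries such as coordinatewise Sobolev kernels allow faster rates.

# Appendix

**Plan of the proofs.** Appendix A derives the theorems from two propositions. Proposition 1 controls Stage 1 and is proved in Appendix B. Proposition 2 turns a finite-dimensional example into a dictionary satisfying all four assumptions, and is proved in Appendix C. Auxiliary symbols are local to each proof.

## Appendix A: Proofs of the Theorems

At a point with label mean $\eta\ge0$, the excess conditional hinge risk of a value $z$ is

$$e_\eta(z)=\tfrac{1+\eta}2(1-z)_++\tfrac{1-\eta}2(1+z)_+-(1-\eta).$$

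Consequently,

$$e_\eta(z)\ge\eta(1-z)_+,\qquad e_0(z)=\tfrac12(|z|-1)_+,\qquad e_\eta(z)\ge\max\{\eta|z-1|,\tfrac13(z-1)_+\}\ \text{ if }\eta\le\tfrac13.\tag{6}$$

Negative label means are symmetric. Recall also that $\mathcal R(c)-\mathcal R(f_c)=\mathbb E|\eta(X)|1\{c(X)\ne f_c(X)\}$.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $r_n\le r\le c$ and $x=nr^{4\kappa-2}/\max\{1,B\}$. Then $x\ge\rho^{-2\tau}$. With probability at least $1-Ce^{-x/2}$,*

$$\big|\|h\|_n^2-\|h\|_2^2\big|\le[h]_\rho^2/100\quad\text{for all }m\text{ and }h\in\mathcal H_m,\tag{7}$$

*and $g=f^*-\tilde f$ satisfies*

$$\|g\|_2\lesssim r,\qquad\sum_m\|g_m\|_2\lesssim s\rho,\qquad\|g\|_\infty\lesssim B,\qquad\mathcal E(\tilde f)-\mathcal E(f^*)\lesssim r^{2\kappa}.$$

### Proof of Theorem 1

If $|z-f^*(x)|\le3/8$, then

$$|\eta(x)|\,\mathbb P_T\big(\operatorname{sgn}(z-T)\ne f_c(x)\big)\le|\eta(x)|\big(\tfrac78-f_c(x)f^*(x)\big)_+.\tag{8}$$

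By (6), the integral of the right side is at most $\mathcal A$.

*Large samples.* Take $r=c\delta$, with $c$ small enough that Proposition 1 gives $\|g\|_\infty\le3/8$. This radius is at least $r_n$ when $n\ge Cn_*$. By (8), the classifier $\operatorname{sgn}(\tilde f-T)$ has the stated exponential bound. Since $n\delta^{4\kappa-2}\ge r_n^{-2\tau}$, it has the polynomial bound too.

From now on $n<Cn_*$ and $r=r_n$, so that $B^2=nr^{4\kappa}\gtrsim1$. Set

$$\beta=r^{2\kappa-1}\sqrt{\Lambda\log(1/r)}.$$

The desired remainder is $O(\beta r^2)$. The failure probability in Proposition 1 is $O(r^{2\kappa+1})$, so we condition on its event. If $\beta>1/2$, output $\operatorname{sgn}\tilde f$. Zhang's inequality $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_c)$ then gives the result. We may therefore assume $\beta\le1/2$.

*The size of $\mathcal M$.* Assumption A and the Lipschitz property of the loss give $c_0\|f-f^*\|_2^{2\kappa}\le\|f-f^*\|_2$. Hence $\mathbb B^M$ has bounded $L_2$ diameter, as observed in [6]. Averaging over signs shows that $\sum_m\|h_m\|_2^2\lesssim1$ whenever all $\|h_m\|_{K_m}\le1$. By Assumption C, each $m\in\mathcal M$ with $m>s$ has such an $h_m$ with $\|h_m\|_2\gtrsim s^{-1/(1-\tau)}$. Thus $|\mathcal M|\lesssim s^{2/(1-\tau)}$, and $\log(2|\mathcal M|/s)\lesssim\Lambda$.

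Choose $J\subseteq\mathcal M$, with $s\le|J|\le2s$, containing every $m\in\mathcal M$ for which $g_m\ne0$. Since $\sum_m\|g_m\|_{K_m}\le2s$, the function $g_J=\sum_{m\in J}g_m$ satisfies $\|g-g_J\|_\infty\le1/16$.

*A comparison distribution.* For $m\in J$, let $j_m$ be the least $j\ge0$ with $\|g_m\|_2\le\rho_j$. Then $\sum_J2^{j_m}\lesssim s$. Define probabilities $p_m=2^{(1-\tau)j_m}/Z$ on $J$, where $s\le Z\lesssim s$. By (7) and Assumption C,

$$\|h\|_\infty\le2c_2\|h\|_{m,j}\quad(h\in\mathcal H_m),\qquad\|g_m/p_m\|_{m,j_m}\le3\rho^{1-\tau}Z\lesssim B.\tag{9}$$

Under $Q$, let each atom independently choose $(m,j_m)$ with probability $p_m$, and shift its Gaussian series by $g_m/(Bp_m)$. By (9), the shift costs $O(1)$ in Kullback–Leibler divergence. Since $p_m\le2^{j_m}/s$ and $\sum_Jp_mj_m\lesssim1$,

$$\mathrm{KL}(Q\|\Pi)\le k\Big(C+\sum_Jp_m\log\big(p_m|\mathcal M|2^{j_m+1}\big)\Big)\lesssim k\Lambda.$$

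At a fixed point $x$, an atom has mean $g_J(x)/B$. By (9), it is a bounded variable plus a conditionally centered Gaussian of bounded variance. It is therefore sub-Gaussian with a constant parameter. Taking $k=\lceil CB^2\log(1/r)\rceil$ gives

$$Q\big(|G(x)-g(x)|>1/8\big)\le2e^{-ck/B^2}\le r^{2\kappa+1}.$$

When $|G(x)-g(x)|\le1/8$, the value of $\tilde f+G1\{|G|>1/4\}$ at $x$ is within $3/8$ of $f^*(x)$. Moreover, $\psi_G^2\le1\{|G|>1/4\}$. Using (8) and Chebyshev's inequality, we obtain

$$\mathbb E_T\mathbb E_Q\mathcal R(c_G)\le\mathcal R(f_c)+\mathcal A+r^{2\kappa+1},\qquad \mathbb E_QP\psi_G^2\le64\|g\|_2^2+r^{2\kappa+1}\lesssim r^2.\tag{10}$$

*Selection.* Fix $T$, and let $L_G=-\sum_i\log(1-\beta\psi_G(X_i,Y_i))$. Independence gives $\mathbb E\exp(n\beta P\psi_G-L_G)\le1$. The Donsker–Varadhan formula and Jensen's inequality then yield

$$n\beta\,\mathbb E\,\mathbb E_{\hat Q}P\psi_G\le\mathbb E\big[\mathbb E_{\hat Q}L_G+\mathrm{KL}(\hat Q\|\Pi)\big].$$

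The distribution (3) minimizes the bracket, so we may replace $\hat Q$ by $Q$ there. Now use $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, average over $T$, and apply (10):

$$\mathbb E\mathcal R(\hat c)-\mathcal R(f_c)\le\mathcal A+r^{2\kappa+1}+C\beta r^2+\frac{CB^2\Lambda\log(1/r)}{n\beta}\le\mathcal A+C\beta r^2.\qquad\square$$

### A reduction for the lower bounds

Let $s$ be large, $\ell=\log s$, $\delta\le r\le\ell^{-4}$ and $D_0=s^{1+\tau}r^{-2\tau}$. Then $r^{-2}\le D_0\le\delta^{-2}$ and $\log D_0\asymp\ell$. Under (5) we may take $r=r_n$, in which case $D_0=nr^{4\kappa-2}$. All $o(1)$ terms refer to $s\to\infty$, uniformly in $r$.

A *core* consists of the following objects.

- An integer $D\in[D_0,6D_0]$ and weights $a_1,\dots,a_D\ge1/D$ with $\sum_ia_i\le r^{-1/4}$. They define the Euclidean norm $|y|^2=\sum_ia_iy_i^2$ on $\mathbb R^D$.
- A set $\mathcal X_0$ of at most $D^2$ points, with total mass at most $1/8$.
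- Functions $F_y=F_0+v_y$ on $\mathcal X_0$, where $|F_0|\le1$, $v_y$ is linear in $y$, and

$$\int_{\mathcal X_0}v_y^2\asymp r^2|y|^2,\qquad\max_{\mathcal X_0}|v_y|\lesssim r\sqrt D\,|y|.\tag{11}$$

Label means on $\mathcal X_0$ *fit* $y^*$ with constant $\vartheta\in(0,1]$ if two conditions hold. First, $F_{y^*}$ minimizes the conditional hinge risk at every point of $\mathcal X_0$. Second, for all $y$, the excess hinge risk of $F_y$ on $\mathcal X_0$ is at least

$$\vartheta r^{2\kappa}\sum_ia_i|y_i-y_i^*|.\tag{12}$$

**Proposition 2.** *Fix a core and a finitely supported law π on $\{y:\|y\|_\infty\le1,\ |y|^2\le2\}$. One can add finitely many "walls", with total mass 1/8 and label mean 0, and one "anchor", with the remaining mass and label +1. One can extend $F_y=F_0+v_y$ to these points, with $|F_0|\le1$ and $F_y=1$ at the anchor, and split $\mathbb R^D$ orthogonally into $E_2,\dots,E_s$, so that the dictionary*

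$$K_1=F_0\otimes F_0,\qquad\mathcal H_m=\{v_y:y\in E_m\},\ \ \|v_y\|_{K_m}=\tfrac{\sqrt s}3|y|\quad(2\le m\le s),\qquad K_m=0\quad(m>s)$$

*has the following properties.*

*(i) For all $y$, $\|v_y\|_2\asymp r|y|$, $\|v_y\|_\infty\lesssim r\sqrt D|y|$ and $\int_{\rm walls}v_y^2\lesssim r^2|y|^2/\ell$.*

*(ii) The kernels are bounded by 1, Assumptions B and C hold, and $\sum_m\|g_m\|_2^2\lesssim\|g\|_2^2$ on $\mathcal H^M$.*

*(iii) There is a set $\mathcal G\subseteq\operatorname{supp}\pi$, with $\pi(\mathcal G)\ge0.99$, such that every $y\in\mathcal G$ has $F_y\in\mathbb B^M_s$ and $|F_y|\le1$ on the walls.*

*(iv) If the core labels fit some $y^*\in\mathcal G$ with constant ϑ, then $f^*=F_{y^*}$, $\mathcal A=0$, and Assumption A holds with $c_0\gtrsim\vartheta$.*

We also need a standard code construction; compare [17].

**Lemma 1.** *For $k\ge3$, there is a set $\mathcal C\subset\{-1,1\}^{16k}$ of $4^k$ words, partitioned into classes $\mathcal C_z$, $z\in\mathbb F_2^k$, such that distinct words differ in at least $4k$ places. Moreover, any set of at most $k/25$ coordinates of a uniform word from $\mathcal C_z$ is uniformly distributed.*

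*Proof.* Draw uniform binary $16k\times k$ matrices $A_1,A_2$. Put $\mathcal C_z=\{A_1z+A_2u:u\in\mathbb F_2^k\}$, written in signs. By Hoeffding's inequality, some nonzero $(z,u)$ gives weight below $4k$ with probability at most $4^ke^{-2k}$. Some nonempty set of at most $k/25$ rows of $A_2$ sums to zero with probability at most $(400e)^{k/25}2^{-k}\le2^{-k/2}$. These bounds sum to less than one. □

### Proof of Theorem 2 in the polynomial range

*The core.* Take $r=r_n$, and choose $L=2^k\in(r^{-1/6}/2,\,r^{-1/6}]$. Put

$$J=\lceil r^{-2}/(16k)\rceil,\qquad d=16kJ,\qquad N=\lceil r^2D_0\rceil,\qquad w=\frac1{32Nd}.$$

Then $r^{-2}\le d\le2r^{-2}$ and $w\asymp r^2/N$.

There are $N$ blocks. Each has coordinates $t\in\mathbb R^L$, of weight $1/N$, and $\omega=(\omega_1,\dots,\omega_J)\in(\mathbb R^{16k})^J$, of weight $1/(Nd)$. Thus $D=N(L+d)\in[D_0,6D_0]$, and the weights sum to $L+1$. Define

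$$T_z(t)=1-t_z+\sum_{z'\ne z}t_{z'}.$$

Each block contains three kinds of points.

| Points | Mass of each | Value of $F_y$ |
|---|---|---|
| Candidates $z\in\mathbb F_2^k$ | $w$ | $1-2t_z$ |
| Shares $(j,i,\sigma)$, with $j\le J$, $i\le16k$, $\sigma=\pm1$ | $w$ | $1-r(1-\sigma\omega_{ji})$ |
| Checks $(j,u)$, with $j\le J$, $u\in\mathcal C_z$, any $z$ | $w/L^3$ | $1+r\big[T_z(t)-4\big(1-\frac{u\cdot\omega_j}{16k}\big)\big]$ |

The total mass is at most $1/8$, there are at most $D^2$ points, and $|F_0|\le1$.

To verify (11), write $\|\cdot\|$ for the unweighted Euclidean norm. In one block, the candidates and shares contribute $4w\|t\|^2+2wr^2\|\omega\|^2$ to $\int v_y^2$. The checks contribute at most $(wr^2/L)(2JL\|t\|^2+2\|\omega\|^2)$, which is of no larger order. At every point of the block, $|v_y|\lesssim\|t\|+r\|\omega\|\lesssim\sqrt N|y|$. Since $N\asymp r^2D$, this proves (11).

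*The hypotheses.* Define π independently across blocks. Draw a uniform secret $z$, let $t^*$ be its coordinate vector, and draw $\omega_1^*,\dots,\omega_J^*$ independently and uniformly from $\mathcal C_z$. Then $\|y^*\|_\infty=1$ and $|y^*|^2=2$.

For a small constant θ, set $b=\theta r^{2\kappa-1}$ and $h=b\sqrt k$. Both are at most $1/3$. Give candidate $z$ label mean $-h$, and all other candidates mean $h$. Give a share mean $b$ if $\sigma=\omega^*_{ji}$, and mean 0 otherwise. Give all checks mean 0.

At $y^*$, the bracket defining each check lies in $[-8,0]$. Indeed, its first term is 0 if $u$ has the true secret. Otherwise the first term is 2, and the subtracted term is at least 2 by Lemma 1. It follows that $F_{y^*}$ minimizes the conditional hinge risk at every point.

*Growth.* In one block, put

$$\Delta=\|\omega-\omega^*\|_1/d,\qquad O=(t_z-1)_++\sum_{z'\ne z}(-t_{z'})_+.$$

By (6), the candidates contribute excess risk at least $2wO/3$. The shares contribute at least $wbrd\Delta\ge\theta wr^{2\kappa-2}\Delta$. By convexity and $rJ\ge2L^3$, the checks $(j,\omega_j^*)$ contribute at least

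$$\frac{wr}{2L^3}\sum_j\Big(T_z(t)-\frac{4\|\omega_j-\omega_j^*\|_1}{16k}\Big)_+\ge w\,(T_z(t)-4\Delta)_+.$$

Since $\|t-t^*\|_1=T_z(t)+2O$, we have

$$\|t-t^*\|_1+\Delta\le(T_z(t)-4\Delta)_++5\Delta+2O.$$

Summing over blocks proves (12) with $\vartheta\asymp\theta$. We now apply Proposition 2.

*Secrecy.* The marginal does not depend on $y^*$, and $nw\asymp r^{2-4\kappa}\ge\ell^8$. By Chernoff's bound, with probability $1-o(1)$ every candidate and share is sampled at most $2nw$ times. Condition on such inputs.

The labels at the pair $(j,i,\pm1)$ have law $Q_+$ or $Q_-$, according to the bit $\omega^*_{ji}$. Pinsker's inequality bounds their total variation distance by $Cb\sqrt{nw}\le C\theta$. Choose θ so that this is at most $\varepsilon=2^{-800}$. We can then write

$$Q_\pm=(1-\varepsilon)Q_0+\varepsilon Q'_\pm.$$

Thus the share labels can be simulated from an experiment that reveals each bit independently with probability ε and erases it otherwise. We give the learner this experiment.

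In a fixed block, the probability that some word has more than $k/25$ revealed bits is at most

$$J\,2^{16k}\varepsilon^{k/25}=JL^{-16}=o(1).$$

Outside this event, Lemma 1 shows that the secret remains uniform given the revealed bits and all other blocks. Only the candidate labels are left. Their laws under any two secrets have divergence at most $Cnwh^2\le C\theta^2k$. By Fano's inequality, any guess of the secret fails with probability at least

$$1-\frac{C\theta^2k+\log2}{k\log2}\ge\frac34,$$

provided θ is small and $s$ is large.

A classifier that is correct on all candidates of a block identifies its secret. Hence the expected fraction of blocks with a misclassified candidate is at least $1/2$ under π. It is therefore at least $0.49$ for some $y^*\in\mathcal G$. For that hypothesis, the expected relative classification error is at least

$$0.49\,Nwh\gtrsim r^{2\kappa+1}\sqrt{\log(1/r)}.\qquad\square$$

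### Proof of Theorem 2 in the exponential range

We define a second core, which also serves for Theorem 3. Let $d=\lceil D_0\rceil$ and $y=(t,\omega)\in\mathbb R\times\mathbb R^d$. Give $t$ weight 1 and each $\omega_i$ weight $1/d$. There is a point $p$ of mass $r^2$, and there are points $q_{i,\sigma}$, $i\le d$, $\sigma=\pm1$, each of mass $1/(32d)$. For $0\le\theta\le1/2$, put

$$F_y(p)=1-2t,\qquad F_y(q_{i,\sigma})=1-r\big(\theta(1-t)-\sigma\omega_i\big).\tag{13}$$

The bounds (11) hold with constants independent of θ. Give every $q_{i,\sigma}$ label mean 0. If $p$ has mean $-h$, with $0<h\le1/3$, then (6) bounds the excess risk on the core below by

$$2r^2h|1-t|+\frac r{64}\Big(\frac{\|\omega\|_1}d-\theta|1-t|\Big)_+.$$

So, when $h\le r^{2\kappa-2}$, these labels fit $y^*=(1,0)$ with $\vartheta\asymp h/r^{2\kappa-2}$. When θ = 0, the mean $+h$ similarly fits $y^*=(0,0)$.

Take $r=\delta$, θ = 0 and $h=\delta^{2\kappa-2}/3$. Apply Proposition 2 with π uniform on these two targets, so that both belong to $\mathcal G$. The two sample laws have divergence at most $Cn\delta^{4\kappa-2}$, and their Bayes rules differ at $p$. By the Bretagnolle–Huber inequality, one of the two expected relative errors is at least

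$$\tfrac1{12}\delta^{2\kappa}\exp(-Cn\delta^{4\kappa-2}).$$

For $n\ge n_*$ we have $n\delta^{4\kappa-2}\ge\delta^{-2}$, so the prefactor can be absorbed into the exponent. □

### Proof of Theorem 3

Use the core (13) with $r=r_n$, a small constant θ > 0, and label mean $-h=-\theta^2r^{2\kappa-2}$ at $p$. The target is $y^*=(1,0)$. Constants implicit in this proof do not depend on θ.

*A competitor.* Let $Z_x$ be the sum of the labels observed at $x$, and let $n_x^-$ count the negative ones. Put $\zeta_i=\min_\sigma Z_{q_{i,\sigma}}$, attained at $\sigma_i$. Define $y'=(0,\omega')$ by $\omega'_i=-\theta\sigma_i$. The law of $y'$ depends only on the core. Apply Proposition 2 with π the equal mixture of this law and the point mass at $y^*$. Then $y^*\in\mathcal G$, and $y'\in\mathcal G$ with probability at least 0.98.

Since $n/D\gtrsim\ell^8$, the following hold with probability $1-o(1)$.

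1. The anchor has frequency at least 0.7, and $\zeta_i\ge-n^-_{q_{i,\sigma}}$ for all $i,\sigma$. This follows from Chernoff's bound.
2. $\|v_y\|_n\asymp r|y|$ for all $y$. By Proposition 2(i), the matrix Chernoff bound [20] gives failure probability at most $2De^{-cn/D}$.
3. $Z_p\ge-2\theta^2nr^{2\kappa}$. Chebyshev's inequality gives failure probability at most $1/(\theta^4D_0)$.
4. $-\sum_i\zeta_i\ge cnr^{2\kappa-1}$. Given inputs with all pair counts of order $n/d$, the $-\zeta_i$ are independent. Their means are at least $c\sqrt{n/d}$ by Khintchine's inequality, and their variances sum to at most $n$. Finally, $\sqrt{nd}\ge nr^{2\kappa-1}$.
5. $\sup_{|y|\le6}\big|\sum_{X_i\in\text{walls}}Y_iv_y(X_i)\big|=o(nr^{2\kappa})$. Expanding in an orthonormal basis and using Proposition 2(i), the second moment is at most $CnDr^2/\ell\asymp n^2r^{4\kappa}/\ell$.

Work on these events and on $y'\in\mathcal G$. Let $\hat f=\alpha F_0+v_y$ solve (2). Replacing α by 1 lowers the empirical risk by at least $0.4(1-\alpha)$, and raises the penalty by at most $(1-\alpha)/4$. Hence α = 1. Suppose that $t\ge1/2$. We show that $F_{y'}$ has a smaller objective.

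*Penalty.* Let $P_m$ be the projection onto $E_m$. The penalty of $v_y$ is of order $\lambda\sqrt{r^2+\gamma s}\sum_m|P_my|$. Since $|P_my^*|\le3/\sqrt s$,

$$\frac12\le t=\langle y^*,y\rangle\le\frac3{\sqrt s}\sum_m|P_my|.$$

On the other hand, $\sum_m|P_my'|\le\theta\sqrt s$. For small θ, the competitor has no larger penalty.

*Empirical risk.* The total loss at $x$ is convex in $u=1-f(x)$. It is linear on $[0,2]$, and its subdifferential at 0 is $[-n_x^-,Z_x]$. Measure losses relative to $u=0$. By item 1, pair $i$ costs at least $2r\theta(1-t)\zeta_i$ under $y$. It costs exactly $2r\theta\zeta_i$ under $y'$. The point $p$ costs at least $2tZ_p$ under $y$, and zero under $y'$.

On the walls $|F_{y'}|\le1$, so the difference of losses there is at least $-\sum Y_iv_{y-y'}(X_i)$. Items 3–5 now give

$$\mathcal E_n(F_y)-\mathcal E_n(F_{y'})\ge r^{2\kappa}\big[t(2c\theta-4\theta^2)-o(1)\big]>0$$

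for small θ and large $s$. This contradicts optimality.

Therefore $t<1/2$, and $\hat f$ misclassifies $p$. Its relative classification error is at least $r^2h=\theta^2r^{2\kappa}$. None of the events used depends on λ or γ. □

## Appendix B: Proof of Proposition 1

We use the following form of Bousquet's inequality [19]. Suppose that a separable class satisfies $|h|\le V$ and $Ph^2\le\sigma^2$, and let $Z=\sup_h|(P_n-P)h|$. With probability at least $1-e^{-t}$,

$$Z\le2\mathbb EZ+C\big(\sigma\sqrt{t/n}+Vt/n\big).\tag{14}$$

Put $u=nr^{4\kappa-2}$. From $r\ge r_n$ and (4),

$$u\ge s\rho^{-2\tau},\qquad u\gtrsim s\log M,\qquad u\le ns\rho^2.\tag{15}$$

Hence $\epsilon\le C_2\rho$ for a constant $C_2$. Since $B\le s$, we also have $x\ge u/s\ge\rho^{-2\tau}$.

Assumption C gives $\|h\|_\infty\le U[h]_\rho$, where $U=c_2\rho^{-\tau}$. With independent Rademacher signs $\sigma_i$, define

$$\xi_m=\sup_{h\in\mathcal H_m,\ [h]_\rho\le1}\Big|\frac1n\sum_i\sigma_ih(X_i)\Big|.$$

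Since $[\cdot]_\rho$ is a Hilbert norm, $\mathbb E\xi_m\le U/\sqrt n$. Integrating (14) after a union bound, and using (15), gives

$$\mathbb E\max_m\xi_m\lesssim\frac U{\sqrt n}+\sqrt{\frac{\log(2M)}n}+\frac{U\log(2M)}n\lesssim\sqrt{\frac u{sn}}.\tag{16}$$

*Comparison of norms.* Apply (14) to $\{h^2:[h]_\rho\le1\}$, with $t=x+\log M$, $\sigma=U$ and $V=U^2$. Symmetrization and contraction give $\mathbb EZ\lesssim U^2/\sqrt n$. By (15) and $x\le u/B$, both $U^2/\sqrt n$ and $U^2t/n$ are $O(\rho^{1-\tau})$. For small $r$, a union bound over $m$ proves (7) with probability at least $1-e^{-x}$.

*The loss process.* For $f\in\mathbb B_s^M$ and $g=f-f^*$, put

$$z=\frac{\|g\|_2}r,\qquad p=\frac{\sum_{m\in S}\|g_m\|_2}{s\rho},\qquad q=\frac{\sum_{m\notin S}\|g_m\|_2}{s\rho}.$$

On the set $1+z+p+q\le R$, we have

$$\sum_m[g_m]_\rho\le3Rs\rho,\qquad\|g\|_2\le Rr,\qquad\|g\|_\infty\le3c_2RB.\tag{17}$$

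By symmetrization, contraction and (16), the centered excess-loss process has expected supremum $O(Rr^{2\kappa})$ on this set. With $t=x$, the other terms in (14) are at most $CRr\sqrt{u/n}+CRu/n\lesssim Rr^{2\kappa}$.

Only $O(\log(1/\rho))$ dyadic values of $R$ are needed, and $x\ge\rho^{-2\tau}$. Thus, with probability at least $1-Ce^{-x/2}$, every $f\in\mathbb B^M_s$ satisfies

$$|(\mathcal E_n-\mathcal E)(f)-(\mathcal E_n-\mathcal E)(f^*)|\le C_1r^{2\kappa}(1+z+p+q).$$

This defines $C_1$.

*The basic inequality.* Take $f=\tilde f$. By (7),

$$\sum_{m\in S}\|g_m\|_n-\sum_{m\notin S}\|g_m\|_n\le s\rho(1.1p-0.9q+0.2).$$

The definition of $\tilde f$ and Assumption A therefore give

$$c_0r^{2\kappa}z^{2\kappa}\le\mathcal E(\tilde f)-\mathcal E(f^*)\le C_1r^{2\kappa}(4+z+12p-8q).\tag{18}$$

Absorbing the linear term in $z$, we get $cz^{2\kappa}+8q\le C_3+12p$.

If $p\le C_3/4+2C_2$, then $z,p,q$ are all bounded. Otherwise $q+C_2\le2p$, and so

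$$\sum_{m\notin S}[g_m]_\epsilon\le s\rho(q+C_2)\le2\sum_{m\in S}[g_m]_\epsilon.$$

Assumption D and the Cauchy–Schwarz inequality then give $p\le z/\sqrt{c_3}$. Since $2\kappa\ge2$, the quantities $z,p,q$ are again bounded. The remaining claims follow from (17) and (18). □

## Appendix C: Proof of Proposition 2

The growth condition (12) is linear, so it does not control $|y-y^*|^2$ when a few coordinates are very large. The walls supply the missing growth, and their labels carry no information about $y^*$.

*Step 1: a random linear form.* Let $\nu_i=a_i/\sum_{i'}a_{i'}$, and note that $\nu_i\le a_i$. Draw independent indices $I_k\sim\nu$ and independent signs $\sigma_k$. Choose $j$ uniformly from $\{-1,0,\dots,\lceil\log_4D\rceil\}$, and put

$$\Psi(y)=\sigma_1y_{I_1}\quad(j=-1),\qquad\Psi(y)=\frac1{\ell2^j}\sum_{k\le4^j}\sigma_ky_{I_k}\quad(j\ge0).$$

There are order ℓ values of $j$, so

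$$\mathbb E\Psi(y)^2\lesssim|y|^2/\ell.\tag{19}$$

Let $\|\Psi\|$ be the unweighted Euclidean norm of the coefficients of Ψ. Hoeffding's inequality in Hilbert space [21] states that $\mathbb P(\|\sum_k\sigma_kx_k\|>t)\le2\exp(-t^2/(2\sum_k\|x_k\|^2))$. It gives

$$\mathbb P(\|\Psi\|>1)\le2e^{-\ell^2/2},\qquad\mathbb P(|\Psi(y)|>1)\le2e^{-\ell^2/2}\quad\text{if }\|y\|_\infty\le1.\tag{20}$$

We claim that, for $|y|\le3$,

$$\mathbb P(\Psi(y)\ge2)\gtrsim r\sum_ia_iy_i^2\,1\{|y_i|\ge2\}.\tag{21}$$

For $j\ge0$, put $p_j=\nu\{i:|y_i|\ge2\ell2^j\}$. Markov's inequality gives $4^jp_j\le1$. Some sampled index therefore lies in this set with probability at least $4^jp_j/2$. Given such indices, with probability at least $1/4$ the largest summand is positive and the sum of the others is nonnegative. Hence

$$\mathbb P(\Psi(y)\ge2\mid j)\ge4^jp_j/8.$$

Since $|y_i|\le3\sqrt D$, the available scales cover all coordinates, and

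$$\sum_{j\ge0}4^jp_j\ge\frac1{16\ell^2}\sum_i\nu_iy_i^2\,1\{|y_i|\ge2\ell\}.$$

For $j=-1$, the conditional probability is at least $(8\ell^2)^{-1}\sum_i\nu_iy_i^21\{2\le|y_i|<2\ell\}$. Averaging over $j$ proves (21), because $\ell^3\sum_ia_i\le1/r$.

*Step 2: the walls.* Draw $D^6$ independent copies of Ψ. With probability $1-o(1)$, the following statements all hold.

- Every copy has $\|\Psi\|\le1$. Outside a set of $y$ of π-measure $o(1)$, every copy has $|\Psi(y)|\le1$. This follows from (20) and Markov's inequality.
- The empirical law satisfies (19). Indeed, $\mathbb E\|\Psi\|^4\lesssim1$, so the empirical second-moment matrix has Frobenius error $O_p(D^{-3})$, while $\sum_iy_i^2\le D|y|^2$.
- The empirical law satisfies (21) for all $|y|\le3$. The Vapnik–Chervonenkis bound for halfspaces gives uniform error $O_p(\sqrt{D/D^6})$. The right side of (21) is either zero or at least $4r/D\ge D^{-3/2}$.

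Fix such copies, and give each mass $1/(8D^6)$. At the wall Ψ, set

$$F_y=1-r+r\Psi(y).$$

Together with (11), the first two statements prove (i). The first also gives the wall condition in (iii).

*Step 3: the kernels.* Apply a uniformly random rotation to an orthogonal splitting of $(\mathbb R^D,|\cdot|)$ into $s-1$ nearly equal parts. Their dimensions lie in $[D/(2s),2D/s]$. Let $P_m$ be the projections.

For a uniform subspace of dimension $k$ and a fixed vector $u$, the squared norm of the projection exceeds $2k|u|^2/D$ with probability at most $e^{-k/7}$ [22, Lemma 2.2]. Thus

$$\max_m|P_mu|^2\le4|u|^2/s\tag{22}$$

except with probability $s\exp(-s^\tau/14)$. The number of input points is polynomial in $s$. We may therefore fix a splitting for which (22) holds for all vectors representing evaluations $y\mapsto v_y(x)$, and for all $y$ outside a set of π-measure $o(1)$.

For the latter vectors, $|P_my|^2\le8/s$, so $F_y\in\mathbb B^M_s$. This completes (iii). For $y\in E_m$, the bound on evaluations gives

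$$\|v_y\|_\infty\lesssim r\sqrt{D/s}\,|y|\asymp r^{1-\tau}s^{\tau/2}|y|\asymp\|v_y\|_2^{1-\tau}\|v_y\|_{K_m}^\tau.$$

This proves Assumption C. It also gives $K_m(x,x)\lesssim(r^2/s)^{1-\tau}=o(1)$. The rank of $K_m$ is at most $2D/s\lesssim(s/r^2)^\tau$, and its eigenvalues are $O(r^2/s)$. This proves Assumption B. The rank-one kernel $K_1$ satisfies both assumptions, because $\|F_0\|_\infty=1$ and $\|F_0\|_2^2\ge3/4$.

For $g=\alpha F_0+v_y$, the anchor gives $|\alpha|\lesssim\|g\|_2$. It follows that $r|y|\lesssim\|g\|_2$. Therefore

$$\sum_m\|g_m\|_2^2\lesssim\alpha^2+r^2|y|^2\lesssim\|g\|_2^2,$$

which completes (ii).

*Step 4: the Bernstein condition.* Suppose that the labels fit $y^*\in\mathcal G$. Then $F_{y^*}$ minimizes the conditional hinge risk on the core, on the walls and at the anchor. Hence $f^*=F_{y^*}$ and $\mathcal A=0$.

Every $f\in\mathbb B^M$ has the form $\alpha F_0+v_y$, with $|\alpha|\le1$ and $|y|\le3$. The anchor has mass at least $3/4$ and $|F_0|\le1$, so

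$$\mathcal E(f)-\mathcal E(F_y)\ge(1-\alpha)/2.$$

At a wall with $\Psi(y)\ge2$, the excess conditional risk of $F_y$ is at least $r/2$. Combining (12) and (21), and using $\|y^*\|_\infty\le1$, we find

$$\mathcal E(F_y)-\mathcal E(f^*)\gtrsim\vartheta r^{2\kappa}\sum_ia_i\Big(|y_i-y_i^*|+y_i^21\{|y_i|\ge2\}\Big)\gtrsim\vartheta r^{2\kappa}|y-y^*|^2.$$

Finally, $1-\alpha\le2$, $|y-y^*|\le5$, and $\|f-f^*\|_2\lesssim(1-\alpha)+r|y-y^*|$. Consequently,

$$\mathcal E(f)-\mathcal E(f^*)\gtrsim\vartheta\|f-f^*\|_2^{2\kappa}\qquad\text{for all }f\in\mathbb B^M,$$

which proves (iv). □
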